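# How Much Can Any Noise Improve on the Gaussian Mechanism? Universal Optimality under Euclidean Clipping and the Sharp Gap in Every Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-Gaussian noise can have a smaller mean square error than the Gaussian mechanism (GM) at the same privacy level, but the gain fades in high dimension. We determine, up to absolute constants, what can be gained under other measures of utility. The results hold in every dimension and for every noise multiplier $\sigma\ge1$. First, under Euclidean clipping GM is universally optimal: any centered noise whose privacy moments are at most those of GM has, for every convex loss at once, at least the expected loss of a fixed fraction of the Gaussian noise. Only clipping sets close to an ellipsoid admit such a universal noise. Second, for every error norm, the largest factor by which any mechanism beats the best Gaussian mechanism, over all sensitivity sets, is $\Theta(\sqrt{\ln(1+k)})$. Here $k$ is the dimension of the largest subspace on which the norm is within a factor 2 of a maximum norm. Under $(\varepsilon,\delta)$-privacy the factor is $\Theta(\sqrt{\ln(1/\delta)\ln(1+k)})$.

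## INDEX TERMS

Differential Privacy, Gaussian Mechanism, Moments Accountant, Universal Optimality, Convex Order, Cotype.

## I. INTRODUCTION

Differentially private stochastic gradient descent (DP-SGD) clips each gradient, adds Gaussian noise to the sum, and tracks privacy with the moments accountant (MA) [2]. Li, Ren, Zhao and Yang [1] asked whether another noise would do better. They found that densities proportional to $\exp(-|x|^p/\beta)$ can improve on GM at equal mean square error, and observed that the improvement is slight in high dimension. Wei, Bienstock and Polychroniadou [3] proved that, for one $(\varepsilon,\delta)$-private release with small $\delta$, the improvement of any additive noise vanishes as the dimension grows.

### A. MOTIVATION

As noted in [1], mean square error is only one choice of utility. It depends only on the covariance of the noise, and other losses behave differently. For the maximum error over $d$ counting queries, bounded noise beats GM by a factor $\sqrt{\ln d}$ [12]. This leads to the following question.

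*For which measures of utility can another mechanism be much better than GM, and by how much?*

### B. BASIC IDEA

Let $X$ be the error of a private mechanism. Add an independent Gaussian vector to $X$, and try to separate the two summands again. Privacy makes this hard, because $X$ is difficult to tell from its translates.

Under Euclidean clipping, the recoverable part of the Gaussian vector has small tails in every direction, so the rest must be accounted for by $X$. Under general clipping, we only learn that the posterior covariance of $X$ is large on average. A norm can exploit the rare directions where it is small only by containing a copy of the maximum norm.

### C. CHALLENGES AND CONTRIBUTIONS

There are two difficulties. Lower bounds on covariance do not control general losses. Also, a competing mechanism may be discrete, biased or data dependent. Our contributions are as follows.

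1. Under Euclidean clipping, GM is optimal up to a constant rescaling for all convex losses simultaneously (Theorem 1).
2. For any symmetric convex clipping set, the best ratio that one noise can achieve for all convex losses is, up to constants, the distance of the set from an ellipsoid (Theorem 2).
3. For every sensitivity set and every norm, some Gaussian mechanism is within $O(\sqrt{\ln(1+k)})$ of every private mechanism (Theorem 3).
4. For every norm this factor is attained, even by pure DP noise (Theorem 4). This gives the sharp gap under both MA and $(\varepsilon,\delta)$-DP (Theorem 5).

Sections II and III review earlier work and definitions. Sections IV–VI state the results, and Section VII concludes. All proofs are in the Appendix.

## II. RELATED WORK

### A. NOISE DESIGN AND UNIVERSAL OPTIMALITY

Noise has been optimized for a fixed cost under pure DP [6], Rényi DP [1], [7] and approximate DP [3], [8]. For one counting query under pure DP, a single mechanism is optimal for all users [4]. Such exact universality fails for sums and histograms [5]. Theorems 1 and 2 concern an approximate form of universality, in which the loss varies and no prior on the data is used.

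### B. OPTIMALITY OF GAUSSIAN MECHANISMS

Correlated Gaussian noise is nearly optimal for linear queries with $\ell_2$ or $\ell_\infty$ error [9], [10]. The work closest to Theorem 3 is by Nikolov and Tang [11]. For $\ell_p$ error with $p\ge2$, they prove optimality within $O(\sqrt{\min\{p,\ln 2d\}})$ among unbiased mechanisms under concentrated DP, on every dataset. Their argument passes through coordinate variances. Theorem 3 is a worst-case statement over datasets, and covers all norms, including $\ell_1$ and the nuclear norm. The reduction to additive noise by averaging over datasets is standard [10], [13].

### C. GAUSSIAN COMPARISON INEQUALITIES

Theorem 1 uses van Handel's convex-order form of Talagrand's comparison theorem [14]. Its closest predecessor is the result of Pathak and Zhivotovskiy [15], who extend the majorizing measure lower bound to vectors whose translates have quadratically bounded KL divergence. Privacy gives no quadratic bound for short shifts, and Theorem 1 also covers inhomogeneous losses.

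Gaussian comparisons for log-concave vectors are studied in [16], [17]. The use of posterior covariances comes from stochastic localization, as in [16]. The role of $\ell_\infty$ subspaces in comparing Gaussian and Rademacher sums is due to Maurey and Pisier [18]. We also borrow an interpolation used by Hargé [19], the ellipsoid program of [20], James's blocking argument [22], and Maurey's empirical method [23].

## III. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. We write $X\le_{cx}Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for all convex $F:\mathbb R^d\to\mathbb R$.

### A. CLIPPED SUMS

A *sensitivity set* is a compact set $K\subset\mathbb R^d$ containing a nonzero vector. A dataset $D$ is a finite multiset of vectors in $K$, and $f(D)$ is its sum. Neighboring datasets differ by one added vector. In DP-SGD, $K$ is the Euclidean unit ball. For linear queries, it is the set of columns of the query matrix.

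A mechanism $\mathcal M$ is any randomized estimate of $f(D)$. It is *additive* with noise $X$ if $\mathcal M(D)=f(D)+X$, where the law of $X$ does not depend on $D$.

### B. PRIVACY MOMENTS

For $\alpha>1$, let $L_\alpha(P\|Q)=\ln\mathbb E_Q(dP/dQ)^\alpha$, which is infinite unless $P\ll Q$. The $\lambda$-th log moment in MA is $L_{\lambda+1}$. This quantity is additive over products, cannot increase under post-processing, and is weakly lower semicontinuous. Its exponential is jointly convex [25].

**Definition 1.** A mechanism is *$\mu$-admissible* if, for all neighbors $D,D'$ and all $\alpha>1$,
$$L_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha(\alpha-1)\mu^2/2.\tag{1}$$
It is *$\mu$-stable* if $\mathrm{TV}(\mathcal M(D),\mathcal M(D'))\le2\mu/3$ for all neighbors.

The right side of (1) is the moment of GM with multiplier $\sigma=1/\mu$. Admissibility is $\mu^2/2$-zero-concentrated DP. For datasets at distance $a$, it gives (1) with $a\mu$ in place of $\mu$ [24]. Checking only integer $\alpha$ gives $\sqrt2\mu$-admissibility.

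Stability is much weaker. For $\mu\le1$ it follows from the single moment $\lambda=1$, because
$$\mathrm{TV}\le\tfrac12\sqrt{\chi^2}\le\tfrac12\sqrt{e^{\mu^2}-1}\le2\mu/3.$$
The same holds at any sampling ratio $q>0$, since the first log moment of $(1-q)Q+qP$ against $Q$ is $\ln(1+q^2\chi^2(P\|Q))$.

### C. GAUSSIAN ERROR AND THE CUBE INDEX

The noise $\mathcal N(0,\Sigma)$ is $\mu$-admissible exactly when
$$vv^\top\preceq\mu^2\Sigma\quad\text{for all }v\in K.\tag{2}$$
Thus the best admissible Gaussian mechanism has expected error $\Gamma(K)/\mu$, where
$$\Gamma(K)=\min\{\mathbb E\|\Sigma^{1/2}G\|:\ \Sigma\succeq vv^\top\text{ for all }v\in K\}.$$

**Definition 2.** The *cube index* of $\|\cdot\|$ is the largest $k$ for which some linear map $T:\mathbb R^k\to\mathbb R^d$ satisfies $\|x\|_\infty\le\|Tx\|\le2\|x\|_\infty$ for all $x$.

Always $1\le k\le d$.

## IV. UNIVERSAL OPTIMALITY UNDER EUCLIDEAN CLIPPING

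### A. ALL CONVEX LOSSES

**Theorem 1.** Let $K$ be the Euclidean unit ball and $\mu>0$. Every centered $\mu$-admissible noise $X$ satisfies
$$\mathbb EF(X)\ \ge\ \mathbb EF\big(c\,e^{-C\mu^2}G/\mu\big)\quad\text{for every convex }F.\tag{3}$$
If $F$ is also even and tends to infinity at infinity, the same lower bound holds for $\sup_D\mathbb EF(\mathcal M(D)-f(D))$, for every $\mu$-admissible mechanism $\mathcal M$.

**Proof.** See Appendix B1.

For $\sigma\ge1$, changing the noise distribution can therefore do no more than divide $\sigma$ by an absolute constant, whatever the loss and the dimension. Convex order is preserved by independent products, so this extends to convex functions of the whole noise sequence of a training run.

For large $\mu$, an exponential factor in (3) is necessary. The one-dimensional staircase mechanism with $\varepsilon=\mu^2/2$ is admissible and has error $O(e^{-\mu^2/4})$ [6].

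### B. NECESSITY OF THE HYPOTHESES

Call a centered admissible noise $X_0$ *$R$-universal* if $X_0/R\le_{cx}X$ for every centered admissible noise $X$. For a symmetric convex body $K$, let $d_K$ be the least $t$ such that $E\subseteq K\subseteq tE$ for some centered ellipsoid $E$.

**Theorem 2.** Let $K$ be a symmetric convex body and $0<\mu\le1$. Some Gaussian noise is $Cd_K$-universal, and every $R$-universal noise has $R\ge d_K/\sqrt2$.

**Proof.** See Appendix B2.

Theorem 1 also needs moments of high order, whereas the experiments in [1] use $\lambda\le32$. A variant of the bounded noise of [12] shows the difference.

**Proposition 1.** Let $K$ be the Euclidean unit ball, $\lambda_0\ge1$, and $\mu\le c/(\lambda_0\ln(1+d))$. Some noise satisfies (1) for $2\le\alpha\le\lambda_0+1$ and has $\mathbb E\|X\|_\infty\le C/\mu$.

**Proof.** See Appendix B3.

The corresponding error of GM is of order $\sqrt{\ln(1+d)}/\mu$. The next section shows that no gain of larger order is possible.

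## V. ARBITRARY SENSITIVITY SETS

### A. A LIMIT ON EVERY MECHANISM

**Theorem 3.** Let $\|\cdot\|$ have cube index $k$, let $K$ be any sensitivity set, and let $0<\mu\le1$. Suppose that a $\mu$-stable mechanism satisfies
$$\Pr\big[\|\mathcal M(D)-f(D)\|\le r\big]\ge0.95$$
on every dataset with at most $21d/\mu$ elements. Then
$$\Gamma(K)/\mu\le C\sqrt{\ln(1+k)}\;r.$$

**Proof.** See Appendix B4.

### B. A MECHANISM THAT ATTAINS THE LIMIT

**Theorem 4.** For every norm with cube index $k$, there is a finite sensitivity set $K$ such that, for every $\varepsilon>0$, some additive $\varepsilon$-DP mechanism has noise satisfying
$$\mathbb E\|X\|\le\frac{C\,\Gamma(K)}{\varepsilon\sqrt{\ln(1+k)}}.$$

**Proof.** See Appendix B5.

The density of this noise decays exponentially in the distance from a convex body. It is a flat-topped relative of the case $p=1$ in [1].

## VI. COMPARISON OF GM WITH THE OPTIMAL MECHANISM

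Fix a norm and a privacy requirement, and measure error by $\sup_D\mathbb E\|\mathcal M(D)-f(D)\|$. For each $K$, divide the error of the best additive Gaussian mechanism by the infimum of the errors of all mechanisms meeting the requirement. The *gap* is the supremum of this ratio over $K$.

**Theorem 5.** For every norm with cube index $k$, the following hold with absolute implied constants.

1. For $0<\mu\le1$, the gap under $\mu$-admissibility is $\Theta(\sqrt{\ln(1+k)})$. The same is true if (1) is required only for $\alpha=2,\dots,\lambda_0+1$ with $\lambda_0\ge1$, and under $\mu$-Gaussian DP [26].
2. For $0<\varepsilon<1$ and $0<\delta\le\varepsilon^2/16$, the gap under $(\varepsilon,\delta)$-DP is $\Theta(\sqrt{\ln(1/\delta)\ln(1+k)})$.

**Proof.** See Appendix B6.

The $\ell_p$ and Schatten-$p$ norms satisfy the cotype inequality
$$\Big(\sum\|x_i\|^s\Big)^{1/s}\le C\max_\pm\Big\|\sum\pm x_i\Big\|,\qquad s=\max\{p,2\},$$
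see [29]. Hence $k\le(2C)^s$. Conversely, any $\lfloor2^p\rfloor$ or fewer coordinates, or diagonal entries, give an embedding as in Definition 2. This yields Table 1.

**TABLE 1. Order of the gap under MA ($d\ge2$)**

| Error norm | Gap |
|---|---|
| $\ell_1$, $\ell_2$, nuclear, Frobenius | $1$ |
| $\ell_p$, Schatten-$p$ | $\sqrt{\min\{p,\ln d\}}$ |
| $\ell_\infty$, spectral | $\sqrt{\ln d}$ |
| Any norm | $\sqrt{\ln(1+k)}$ |

## VII. CONCLUSION

We have determined when the shape of the noise can matter by more than a constant factor. Under Euclidean clipping with all moments controlled and $\sigma\ge1$, it cannot, for any convex loss. For general sensitivity sets it can, exactly to the extent that the error norm contains a maximum norm. The constants in our proofs are large, so the results leave room for useful constant-factor gains of the kind found in [1]. Finding the best constant in Theorem 1 remains open.

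## APPENDIX. PROOFS OF THE THEORETICAL RESULTS

### A. SIX LEMMAS

We use the following form of [14, Theorem 1.1]. There is an absolute integer $c_0\ge1$ such that $Z\le_{cx}c_0G$ whenever $Z$ is centered and $\Pr[|\langle u,Z\rangle|>x]\le2e^{-x^2/2}$ for all unit $u$ and all $x\ge0$.

**Lemma 1.** Let $\alpha=32c_0^2$ and $\tau\ge2c_0$. Suppose that $X$ is centered and
$$L_\alpha(X+au\|X)\le\alpha a^2/(4\tau^2)$$
for all unit $u$ and all integers $a\ge1$. Then $\tau G/2\le_{cx}X$.

**Proof.** Let $Y=X+\tau G$, with $G$ independent of $X$, and write its density as $e^{-V}$. Put $B=\mathbb E[\tau G\mid Y]$. Differentiating the Gaussian convolution gives
$$B=\tau^2\nabla V(Y),\qquad \tau^4\nabla^2V(y)=\tau^2I-\mathrm{Cov}(X\mid Y=y)\preceq\tau^2I.$$
By Taylor's theorem, the event $\langle u,B\rangle\ge a$ implies
$$V(Y)-V(Y-au)\ge\frac{a\langle u,B\rangle-a^2/2}{\tau^2}\ge\frac{a^2}{2\tau^2}.$$
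The left side is the log likelihood ratio of $Y+au$ against $Y$. Post-processing and Markov's inequality give
$$\Pr[\langle u,B\rangle\ge a]\le e^{-\alpha a^2/(4\tau^2)}.$$

Put $\kappa=\tau/(2c_0)\ge1$. For $x\ge1$, take $a=\lfloor x\rfloor\ge x/2$ to obtain $\Pr[|\langle u,B\rangle|>x]\le2e^{-x^2/(2\kappa^2)}$. For $x<1$ this bound exceeds one. Since $B$ is centered, $B\le_{cx}\tau G/2$.

Now condition the identity $X+\tau G=\mathbb E[X\mid Y]+B$ on $G$. This gives
$$\tau G=\mathbb E\big[\mathbb E[X\mid Y]\mid G\big]+\mathbb E[B\mid G].$$
For a Lipschitz convex $F$, Jensen's inequality yields
$$\mathbb EF(\tau G/2)\le\tfrac12\mathbb EF(X)+\tfrac12\mathbb EF(B)\le\tfrac12\mathbb EF(X)+\tfrac12\mathbb EF(\tau G/2).$$
Rearranging proves the claim for such $F$. Every convex $F$ is an increasing limit of Lipschitz convex functions. $\square$

For the remaining lemmas, put $\psi(x)=\|x\|$ and
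$$w=\mathbb E\|G\|,\qquad A=w^{-1}\,\mathbb E[\nabla\psi(G)G^\top].$$
The matrix $wA$ is the Hessian at zero of the convex function $x\mapsto\mathbb E\|x+G\|$, so $A\succeq0$. Homogeneity gives $\operatorname{tr}A=1$.

**Lemma 2.** If $\Sigma=I$ attains $\Gamma(K)$, then $A$ lies in the convex hull of $\{vv^\top:v\in K,\ |v|=1\}$.

**Proof.** This set is compact. It is nonempty, since otherwise $I$ could be scaled down. Suppose that $A$ is outside its convex hull. All the matrices involved have trace one, so there is a symmetric $E$ with
$$\operatorname{tr}(AE)<0<\min\{v^\top Ev:v\in K,\ |v|=1\}.$$
Uniformly on $K$, we have $|(I+tE)^{-1}v|^2=|v|^2-2t\,v^\top Ev+O(t^2)$. By compactness, $(I+tE)^2$ is feasible for small $t>0$. But
$$\mathbb E\|(I+tE)G\|=w+tw\operatorname{tr}(AE)+o(t)<w,$$
a contradiction. $\square$

**Lemma 3.** Let $X$ be bounded and independent of $G$. Put $Y=X+G$, $H=\mathrm{Cov}(X\mid Y)$ and $\widetilde H=I-(I+H)^{-1}$. For every unit $v$,
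$$v^\top(\mathbb E\widetilde H)v\ge\tfrac19\big(1-\mathrm{TV}(X,X+v)\big).$$

**Proof.** Call $1-\mathrm{TV}$ the overlap. Let $\omega$ be the overlap of $X$ and $X+v$. Let $\omega_Y$ be the overlap of the conditional law of $X$ given $Y$ with its translate by $v$.

The map $(x,g)\mapsto(x,x+g)$ sends $(X,G)$ to $(X,Y)$ and $(X+v,G-v)$ to $(X+v,Y)$. The overlap of product measures is at least the product of the overlaps, and that of $G$ and $G-v$ exceeds $0.6$. Hence $\mathbb E\omega_Y\ge0.6\,\omega$.

If $\langle u,v\rangle>0$, testing with a half-space and applying Chebyshev's inequality gives
$$\omega_Y\le\Pr\big[|\langle u,X-\mathbb E[X\mid Y]\rangle|\ge\tfrac12\langle u,v\rangle\ \big|\ Y\big]\le\frac{4u^\top Hu}{\langle u,v\rangle^2}.$$
Thus $H\succeq\omega_Yvv^\top/4$. Inversion reverses the matrix order, so $\widetilde H\succeq\omega_Yvv^\top/5$. Taking expectations finishes the proof. $\square$

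**Lemma 4.** For each $b\in(0,1)$ there is a positive integer $m\le(1+k)^{C(b)}$ such that, for all $x_1,\dots,x_m$ and independent random signs $\xi_j$,
$$\frac1m\sum_j\|x_j\|\le b\,\mathbb E\Big\|\sum_j\xi_jx_j\Big\|.\tag{4}$$
Here $C(b)$ depends only on $b$.

**Proof.** Call $\max_{|a_i|\le1}\|\sum a_ix_i\|$ the *upper constant* of a family. Alon and Milman [21] proved that $N$ vectors of norm one with $\mathbb E\|\sum\xi_ix_i\|\le R$ contain a subfamily of size at least $\lfloor c\sqrt N/R\rfloor$ with upper constant at most $CR$.

Suppose that (4) fails, and scale so that the expectation equals one. Each $\|x_j\|\le1$, so at least $bm/2$ of the vectors have norm at least $b/2$. After normalization, their Rademacher average is at most $2/b$ by the contraction principle. We obtain $\lfloor cb^{3/2}\sqrt m\rfloor$ vectors of norm one with upper constant at most $C/b$.

Next, $N^2$ vectors of norm one with upper constant at most $R^2$ yield $N$ such vectors with upper constant at most $R$. Indeed, split them into $N$ blocks of size $N$. Either some block works, or each block has a combination with coefficients in $[-1,1]$ and norm above $R$. In the second case, normalize these combinations.

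Choose $j=j(b)$ with $(4/3)^{2^j}\ge C/b$. If $cb^{3/2}\sqrt m\ge(k+1)^{2^j}$, then $j$ such steps give $k+1$ vectors $y_i$ of norm one with upper constant at most $4/3$. If $|a_1|=\max|a_i|=1$, then
$$\Big\|\sum a_iy_i\Big\|\ge2-\Big\|a_1y_1-\sum_{i>1}a_iy_i\Big\|\ge\frac23,$$
and likewise for any other index. The vectors $3y_i/2$ contradict the definition of $k$. So (4) holds once $cb^{3/2}\sqrt m\ge(k+1)^{2^j}$. $\square$

**Lemma 5.** Let $U\succeq0$ be a bounded random matrix with $\mathbb EU=wA$. Suppose that every value of $U$ satisfies $\operatorname{tr}(UB)\le2\mathbb E\|BG\|$ for all matrices $B$. Let $Q$ be a random orthogonal projection, possibly dependent on $U$, with $\mathbb EQ\preceq\eta I$. If (4) holds, then
$$\mathbb E\operatorname{tr}(UQ)\le(2b+m\sqrt\eta)\,w.$$

**Proof.** Take $m$ independent copies $(U_j,Q_j)$. Put $P_j=I-Q_j$, $\Pi_0=I$, $\Pi_j=P_1\cdots P_j$ and $B_j=\Pi_{j-1}Q_j$. Then
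$$B_jB_j^\top=\Pi_{j-1}\Pi_{j-1}^\top-\Pi_j\Pi_j^\top,$$
so $\sum B_jB_j^\top\preceq I$. With fresh standard Gaussian vectors $G_j$,
$$\frac1m\sum_j\mathbb E\operatorname{tr}(U_jB_j)\le\frac2m\sum_j\mathbb E\|B_jG_j\|\le2b\,\mathbb E\Big\|\sum_j\xi_jB_jG_j\Big\|\le2bw.$$
The last step holds because the sum is conditionally Gaussian with covariance at most $I$.

Telescoping also gives $Q_j-B_j=\sum_{i<j}Q_iC_{ij}$, where $C_{ij}=P_{i+1}\cdots P_{j-1}Q_j$ is a contraction. By Cauchy–Schwarz and independence, for $i<j$,
$$\mathbb E|\operatorname{tr}(U_jQ_iC_{ij})|\le\sqrt{\mathbb E\operatorname{tr}(U_jQ_i)}\,\sqrt{\mathbb E\operatorname{tr}U_j}\le w\sqrt\eta.$$
Summing over $i$ and averaging over $j$ completes the proof. $\square$

**Lemma 6.** Let $L$ and $B$ be symmetric convex bodies. Suppose that, for each $j\ge0$, the set $2^jL$ is covered by $N_j$ translates of $a_jB$, and that $a=\sum a_j$ and $b=\sum2^{-j}\ln N_j$ are finite. Then some convex body $S\subseteq2aB$ satisfies
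$$\operatorname{vol}(S+L)\le e^{b+1}\operatorname{vol}S.$$

**Proof.** Suppose not. We prove the following by induction on $j$. If $S$ is a convex body with $S+(\sum_{i<j}a_i)B\subseteq2aB$, then there is a convex body $S'\subseteq S+a_jB$ that lies in a translate of $S+2^jL$ and satisfies
$$\ln\frac{\operatorname{vol}S'}{\operatorname{vol}S}\ge2^j\Big(b+1-\sum_{i\le j}2^{-i}\ln N_i\Big).\tag{5}$$

For $j=0$, set $S''=S+L$. For $j\ge1$, let $S''$ be the result of applying the statement for $j-1$ twice. The second application is allowed because the first output lies in $S+a_{j-1}B$. In both cases $S''$ lies in a translate of $S+2^jL$, and it satisfies (5) with the sum restricted to $i<j$.

Now $S''$ is covered by $N_j$ translates of $S+a_jB$. Intersect it with the one that captures the most volume, and translate back. The result is the required $S'$.

Applied to $S=aB$, the statement gives subsets of $2aB$ with volume at least $e^{2^j}\operatorname{vol}(aB)$ for every $j$. This is impossible. $\square$

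### B. PROOFS OF THEOREMS

#### 1) Proof of Theorem 1

Let $\alpha=32c_0^2$. If $\mu\le1/(16c_0^2)$, group privacy verifies Lemma 1 with $\tau=1/(8c_0\mu)$, and (3) follows.

For larger $\mu$, put $\Lambda=e^{\alpha^2\mu^2/2}$ and $m=\lceil2\Lambda\rceil$. Let $W$ be the sum of $m$ independent copies of $X$. We claim that, for all unit $u$ and integers $a\ge1$,
$$L_\alpha(W+au\|W)\le4\Lambda a^2/m\le2a^2.\tag{6}$$

If $a>m$, split $a$ into $m$ integers of size at most $2a/m$, and shift the copies accordingly. Group privacy and additivity give the bound $4a^2\ln\Lambda/m$.

If $a\le m$, shift by $u$ the copies in a uniformly random $a$-element set $S$. The joint likelihood ratio is $\mathbb E_S\prod_{i\in S}R_i$. Here the $R_i$ are independent, and $\mathbb ER_i^n\le e^{\mu^2\binom n2}$ for integers $n\ge0$. Expand the $\alpha$-th power using independent sets $S_1,\dots,S_\alpha$. Its expectation is at most
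$$\mathbb E\exp\Big(\mu^2\sum_{j<l}|S_j\cap S_l|\Big)\le\mathbb E\Lambda^{|S_1\cap S_2|}\le(1+\Lambda a/m)^a.$$
The first inequality is convexity of the exponential. The second holds because any $j$ given indices lie in $S_2$ with probability at most $(a/m)^j$. Post-processing now proves (6).

Lemma 1 with $\tau=2c_0$ gives $c_0G\le_{cx}W$, and Jensen's inequality gives $W/m\le_{cx}X$. Since $m\le3\Lambda$ and $1/\mu<16c_0^2$, this proves (3).

For a general mechanism, we may assume that its worst expected loss is finite. Let $(v_i)$ be dense in $K$. Let $D_j$ contain each of $v_1,\dots,v_j$ with an independent multiplicity uniform on $\{1,\dots,j\}$. The errors $X_j=\mathcal M(D_j)-f(D_j)$ are tight. A subsequential limit $X$ has expected loss at most the worst expected loss of $\mathcal M$.

For fixed $i\le j$, the vector $\mathcal M(D_j\cup\{v_i\})-f(D_j)$ is within total variation $1/j$ of $X_j+v_i$. By joint convexity, it and $X_j$ satisfy (1) in both orders. Lower semicontinuity gives (1) for $X+v_i$ and $X$, and then for all shifts in $K$. The vector $X$ is integrable because $F$ grows at least linearly. Multiplying it by a random sign centers it and preserves both admissibility and expected loss. Now apply (3). $\square$

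#### 2) Proof of Theorem 2

Choose coordinates in which $K$ contains the unit ball and lies in the ball of radius $d_K$. The noise $d_KG/\mu$ is admissible, and Theorem 1 shows that it is $Cd_K$-universal.

Conversely, let $X_0$ be $R$-universal, and put $h(u)=\max_{v\in K}\langle u,v\rangle$. Ellipsoids containing $K$ can have support in direction $u$ arbitrarily close to $h(u)$. Compare $X_0$ with the corresponding Gaussian noises for the loss $\langle u,x\rangle^2$. Its covariance $\Sigma$ must satisfy $\mu^2u^\top\Sigma u\le R^2h(u)^2$.

For $v\in K$, Cauchy–Schwarz gives
$$\langle u,v\rangle^2\le\chi^2(X_0+v\|X_0)\,u^\top\Sigma u\le2\mu^2u^\top\Sigma u.$$
Hence $h(u)^2/2\le\mu^2u^\top\Sigma u\le R^2h(u)^2$ for all $u$, so $d_K\le\sqrt2R$. $\square$

#### 3) Proof of Proposition 1

Put $b=8+\ln d$. Let $\phi(x)=-4\ln(1-|x|)$ for $|x|\le1-4/b$, continued linearly in $|x|$ with slope $b$. This function is even and convex. Let $Z$ have independent coordinates with density proportional to $e^{-\phi}$. Since $\Pr[|Z_i|>1+t]\le e^{-bt}$, we have $\mathbb E\|Z\|_\infty\le2$.

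The variables $\phi'(Z_i)$ are symmetric and bounded by $b$. Direct integration bounds their variance by an absolute constant $C_1$. Let $|v|\le1$ and $\alpha b\le s$. Convexity of $\phi$, together with $e^t\le1+t+t^2$ for $|t|\le1$, gives
$$L_\alpha(sZ+v\|sZ)\le\sum_i\ln\mathbb Ee^{\alpha v_i\phi'(Z_i)/s}\le C_1\alpha^2/s^2.$$
Take $X=sZ$ with $s=2\sqrt{C_1}/\mu$. The hypothesis ensures $\alpha b\le s$, and $\alpha^2/4\le\alpha(\alpha-1)/2$ for $\alpha\ge2$. $\square$

#### 4) Proof of Theorem 3

*Step 1: Normalization.* Replace the output by a $\|\cdot\|$-nearest point of $\operatorname{span}K$, which at most doubles $r$. Restricting to this subspace cannot increase $k$ or decrease $\Gamma(K)$. So we may assume that $K$ spans $\mathbb R^d$. After a linear change of coordinates, $\Sigma=I$ attains $\Gamma(K)=w$.

By Lemma 2, $A$ is a finite convex combination of matrices $vv^\top$ with $v\in K$ and $|v|=1$. By [27], any finite sum $A$ of positive semidefinite rank-one matrices has a nonnegative reweighting with at most $4d$ nonzero terms that lies between $A$ and $9A$. Dividing by 9, we obtain unit vectors $v_1,\dots,v_N\in K$ and weights $\beta_i\ge0$ with
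$$N\le4d,\qquad\sum\beta_iv_iv_i^\top\preceq A,\qquad\sum\beta_i\ge1/9.$$

*Step 2: A bounded noise.* Put $g=\lfloor1/\mu\rfloor$. Let $D$ contain $gu_i$ copies of $v_i$, where $u$ is uniform on $\{0,\dots,5\}^N$. Put $X'=(\mathcal M(D)-f(D))/g$.

Increasing $u_i$ by one changes the law of $u$ by $1/6$ in total variation. For fixed $u$, it changes the law of the output by at most $2/3$ and shifts $f(D)/g$ by $v_i$. Thus $\mathrm{TV}(X',X'+v_i)\le5/6$. All datasets involved have at most $21d/\mu$ elements.

Let $X=X'\mathbf 1\{\|X'\|\le r/g\}$. Then $\|X\|\le2\mu r$ and $\mathrm{TV}(X,X+v_i)\le14/15$. In the notation of Lemma 3, put $H_0=\mathbb E\widetilde H$. That lemma gives
$$\operatorname{tr}(AH_0)\ge\frac1{9\cdot9\cdot15}\ge4\theta,\qquad\theta:=\frac1{5000}.\tag{7}$$

*Step 3: Averaging posterior covariances.* Take $m$ from Lemma 4 with $b=\theta/2$, and set
$$\ell=\lceil2\ln(m/\theta)\rceil,\qquad n=\lceil e^2\ell/\theta^2\rceil\le C\ln(1+k).$$
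Take $n$ independent copies $(X_j,G_j)$, with associated $Y_j$, $H_j$ and $\widetilde H_j$. Put
$$\bar H=\frac1n\sum H_j,\qquad E=\frac1n\sum(\widetilde H_j-H_0).$$
Let $Q$ project onto the eigenspaces of $E$ whose eigenvalues exceed $\theta$ in absolute value. Since $\widetilde H_j\preceq H_j$ and $0\preceq\widetilde H_j\preceq I$,
$$\bar H\succeq H_0+E\succeq H_0-\theta I-Q.\tag{8}$$

Expand $(nE)^{2\ell}$. A product in which some index occurs exactly once has mean zero. The other products use at most $\ell$ indices, so there are at most $\binom n\ell\ell^{2\ell}\le(en\ell)^\ell$ of them. Each has operator norm at most one. Therefore
$$\mathbb EQ\preceq\theta^{-2\ell}\,\mathbb E[E^{2\ell}]\preceq\Big(\frac{e\ell}{\theta^2n}\Big)^\ell I\preceq e^{-\ell}I.\tag{9}$$

*Step 4: Interpolation.* Let $\pi(y)=\mathbb E[X\mid Y=y]$. This map is smooth, has bounded Jacobian $\mathrm{Cov}(X\mid Y=y)$, and satisfies $\|\pi(y)\|\le2\mu r$. Put
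$$\bar G=n^{-1/2}\sum G_j,\qquad Z=n^{-1/2}\sum\pi(Y_j).$$
For $0\le t\le1/2$ and $s=\sqrt{1-t^2}$, define
$$h_t(x)=\mathbb E\nabla\psi(tx+sG),\qquad U_t(x)=s^{-1}\mathbb E[\nabla\psi(tx+sG)G^\top],$$
and let $\varphi(t)=\mathbb E\langle h_t(\bar G),Z\rangle$. Since $\nabla\psi$ is odd and takes values in the dual unit ball,
$$\varphi(0)=0,\qquad\varphi(1/2)\le2\mu r\sqrt n.\tag{10}$$

The function $h_t$ satisfies the Ornstein–Uhlenbeck equation $t\,\partial_th_t=(x\cdot\nabla-\Delta)h_t$, and its Jacobian is $tU_t$. Gaussian integration by parts in $G_1,\dots,G_n$, with the $X_j$ fixed, gives for $t>0$
$$\varphi'(t)=\mathbb E\operatorname{tr}\big(U_t(\bar G)\bar H\big).$$

We check that $U=U_t(\bar G)$ meets the conditions of Lemma 5.

- It is bounded, and it is a Hessian of the convex function $z\mapsto\mathbb E\|z+sG\|$, so $U\succeq0$.
- For $G$ independent of $\bar G$, the vector $G'=t\bar G+sG$ is standard Gaussian and $\mathbb E[G\mid G']=sG'$. Hence $\mathbb EU=wA$.
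- For all $x$ and $B$, we have $\operatorname{tr}(U_t(x)B)=s^{-1}\mathbb E\langle\nabla\psi(tx+sG),BG\rangle\le2\mathbb E\|BG\|$.

By (9) and Lemma 5, $\mathbb E\operatorname{tr}(UQ)\le2\theta w$. Combining this with (7) and (8),
$$\varphi'(t)\ge4\theta w-\theta w-2\theta w=\theta w.$$
By (10), $\theta w/2\le2\mu r\sqrt n$. Since $w=\Gamma(K)$ and $n\le C\ln(1+k)$, the theorem follows. $\square$

#### 5) Proof of Theorem 4

Let $N$ be the largest power of two not exceeding $k$. Let $h_1,\dots,h_N\in\{\pm1\}^N$ be the columns of a Hadamard matrix. Choose $T:\mathbb R^N\to\mathbb R^d$ with $\|x\|_\infty\le\|Tx\|\le2\|x\|_\infty$, and put $K=\{Th_1,\dots,Th_N\}$.

*Step 1: Gaussian error.* By Hahn–Banach, there is a linear map $P$ with $PT=I$ and $\|Px\|_\infty\le\|x\|$. Let $\Sigma$ be feasible for $\Gamma(K)$, and let $Z\sim\mathcal N(0,\Sigma')$ with $\Sigma'=P\Sigma P^\top$. Then $\Sigma'\succeq h_jh_j^\top$ for all $j$.

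The matrices $h_jh_j^\top$ average to $I$. So $J=(\Sigma')^{-1}$ exists, and averaging $h_j^\top Jh_j\le1$ gives $\operatorname{tr}J\le1$. At least $N/2$ indices have $J_{ii}\le2/N$. For each such $i$ and every $l\ne i$, Cauchy–Schwarz gives $\operatorname{Var}(Z_i-Z_l)\ge1/J_{ii}\ge N/2$. Sudakov's inequality yields
$$\Gamma(K)\ge c\sqrt{N\ln(1+N)}.\tag{11}$$
For $N\le2$, this follows instead from $\operatorname{Var}Z_1\ge1$.

*Step 2: Covering numbers.* Put $L=\operatorname{conv}\{\pm h_j\}$ and $B=[-1,1]^N$. Fix an integer $s\ge1$.

For $x\in L$, average $s$ independent signed columns with mean $x$. The difference $z$ between $x$ and this average has $\mathbb E\|z\|_4^4\le4N/s^2$. Fix an outcome that meets this bound. Round $z$ toward zero on the grid of mesh $\gamma=(4N)^{1/4}s^{-3/4}$. The resulting integer vector $y$ satisfies $\sum|y_i|\le\sum y_i^4\le s$.

There are at most $\binom{2N+s}s$ possible averages, and at most as many vectors $y$. So $L$ is covered by $\binom{2N+s}s^2$ translates of $\gamma B$.

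Write $t=2^j/N$, and cover $2^jL$ as follows.

- If $2^j\le\sqrt N$, use $N_j=1$ and $a_j=2^j$.
- If $\sqrt N<2^j\le N$, take $s=\lceil Nt^{7/6}\rceil\le\min\{N,2Nt^{7/6}\}$. Then $a_j\le\sqrt{2N}\,t^{1/8}$ and $2^{-j}\ln N_j\le4t^{1/6}\ln(3e\,t^{-7/6})$.
- If $2^j>N$, take $s=Nt^2$. Then $a_j\le\sqrt{2N/t}$ and $2^{-j}\ln N_j\le4t^{-1}\ln(2et^2)$.

Summing over $j$ gives $a\le C\sqrt N$ and $b\le C$ in Lemma 6. Let $S$ be the body it provides.

*Step 3: The noise.* Put $\rho(x)=\min\{t\ge0:x\in S+tL\}$, and let $W$ have density proportional to $e^{-(b+2)\rho}$. By Brunn–Minkowski, $\ln\operatorname{vol}(S+tL)$ is concave in $t$. Hence $\operatorname{vol}(S+tL)\le e^{(b+1)t}\operatorname{vol}S$ for $t\ge1$, and
$$\Pr[j<\rho(W)\le j+1]\le e^{b+1-j},\qquad j=0,1,\dots$$
Since $L\subseteq B$, this gives $\mathbb E\|W\|_\infty\le2a+\mathbb E\rho(W)\le C\sqrt N$.

A shift by $\pm th_j$ changes $\rho$ by at most $t$. Therefore the noise $X=(b+2)TW/\varepsilon$ is $\varepsilon$-DP for $K$, and $\mathbb E\|X\|\le C\sqrt N/\varepsilon$. Combining this with (11) and $(1+N)^2\ge1+k$ completes the proof. $\square$

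#### 6) Proof of Theorem 5

*Part 1.* Each listed requirement implies $\mu$-stability, and for Gaussian noise each is equivalent to (2). By Markov's inequality, Theorem 3 applies with $r$ equal to 20 times the worst expected error. This gives the upper bound.

Each requirement also follows from pure $\mu/2$-DP. For the moment conditions this is in [24]. For Gaussian DP, convexity of the Gaussian trade-off curve reduces the claim to the corner of the pure DP curve. There it follows from
$$\frac{e^{\mu/2}}{1+e^{\mu/2}}\le\frac12+\frac\mu8\le\Phi(\mu/2),$$
where $\Phi$ is the standard normal distribution function. Theorem 4 now gives the lower bound.

*Part 2.* An $(\varepsilon,\delta)$-DP mechanism has
$$\mathrm{TV}\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta,$$
so it is $\varepsilon$-stable.

The best Gaussian error is $\Gamma(K)/\mu_*$, where $\mu_*$ is the largest shift for which standard normal noise is $(\varepsilon,\delta)$-DP. The classical calibration [28] gives $\mu_*\ge\varepsilon/\sqrt{2\ln(1.25/\delta)}$. Conversely, the privacy loss $\zeta\sim\mathcal N(\mu_*^2/2,\mu_*^2)$ satisfies
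$$\delta\ge\mathbb E(1-e^{\varepsilon-\zeta})_+\ge\tfrac\varepsilon2\,\Phi(-2\varepsilon/\mu_*).$$
Thus $\Phi(-2\varepsilon/\mu_*)\le\sqrt\delta/2\le1/8$, which gives $\mu_*\le C\varepsilon/\sqrt{\ln(1/\delta)}$.

The best Gaussian error is therefore of order $\Gamma(K)\sqrt{\ln(1/\delta)}/\varepsilon$. Theorem 3 with $\mu=\varepsilon$ and Theorem 4 give the matching bounds. $\square$
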